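\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Complete Convex Restrictions of Polynomial Size\\ for Robust Optimization with Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
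\maketitle

\begin{abstract}
This paper gives a convex condition for the robust feasibility of nonlinear equations and inequalities that is sufficient and, along a nonsingular solution branch, also necessary up to a prescribed margin $\eps$. The convex restriction of Lee, Turitsyn and Slotine is only sufficient. For convex uncertainty sets in an $\ell_\alpha$ ball with $2\le\alpha<\infty$, the new restriction has size polynomial in all dimensions when the condition number of the branch and the relative accuracy are fixed. For ellipsoidal uncertainty and constraints of nonvanishing sensitivity, the size is also polynomial in $1/\eps$, and above an explicit sensitivity threshold no margin is needed. Lower bounds show that the exponents are essentially optimal and that boxes admit no such result. Using these restrictions, sequential convex optimization reaches approximate optimality conditions of the robust problem itself, and polynomially many convex programs solve that problem globally up to the margin.
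\end{abstract}

\section{Introduction}
When nonlinear equations determine the state of a system, a decision is safe only if every disturbance leaves the equations solvable and the solution within its limits. This paper studies how accurately convex constraints can describe this property, and applies the answer to the problem
\begin{equation}
\begin{aligned}
\underset{u\in\cD}{\text{minimize}}\quad & f_0(u)\\
\text{subject to}\quad & \forall w\in\cW,\ \exists\,x,\quad f(x,u,w)=0,\quad h(x,u,w)\le0 .
\end{aligned}
\label{eq:robust}
\end{equation}
Here $u\in\R^m$ is the explicit variable, $x\in\R^n$ the implicit variable and $w\in\R^r$ the uncertain variable. The maps $f$ and $h$ have $n$ and $s$ components, $f_0:\R^m\to\R$ is convex, and $\cD$ is compact and convex. We write $\cU_\cW$ for the set of all $u$ satisfying the constraint in \eqref{eq:robust}. A \emph{convex restriction} is a convex subset of $\cU_\cW$.

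Lee, Turitsyn and Slotine \cite[Theorem 3]{LTS}, building on \cite{LNDT}, obtain a convex restriction by requiring a map $x\mapsto x-J_0^{-1}f(x,u,w)$, with one fixed matrix $J_0$, to send one polytope into itself for all $w$. The method was later carried over to predictive control and optimal power flow \cite{LTSmpc,LTMR}. The requirement is not necessary, and better envelopes cannot make it so. For instance, let
\[
f(x,w)=\sin(x-\pi\cos\pi w),\qquad \cW=[-1,1].
\]
The solution $x=\pi\cos\pi w$ has $\partial f/\partial x=1$ for every $w$. However, at the right endpoint of any interval $f$ takes both signs as $w$ varies, so no compact interval is self-mapping for any $J_0$. Accordingly, the sequential algorithm of \cite{LTS} has a Karush--Kuhn--Tucker (KKT) guarantee only in the absence of uncertainty.

We construct a convex restriction around a point $u^{(0)}$ that contains $u^{(0)}$ whenever a continuous nonsingular solution branch satisfies the inequalities there with margin $\eps$. The branch need not come from a single contraction, and its existence is not assumed in the proof of sufficiency. Let $q$ be the number of linear forms on which the nonlinearity depends, $\chi$ the condition number of the branch, and $\eta$ the size of the second-order variation of $h$, all defined in Section~\ref{sec:prelim}. For a convex set $\cW$ in the unit $\ell_\alpha$ ball, the restriction has at most
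\[
(2q)^{O(\chi^\alpha)}\Bigl(O(q)+s\,2^{O((\eta/\eps)^{\alpha/2})}\Bigr)
\]
linear and convex quadratic inequalities. No dimension appears in an exponent. The closest earlier methods with arbitrarily small conservatism \cite{KGM,SB} rely on subdivisions whose finiteness follows from compactness, and we know of no polynomial bound for them.

Section~\ref{sec:prelim} fixes the representation, and Section~\ref{sec:local} derives envelopes for the implicit solution near a single point. Section~\ref{sec:robust} proves (a) the main result, Theorem~\ref{thm:main}, (b) a version for ellipsoids that is polynomial in $1/\eps$ and can be lossless, and (c) lower bounds for both. Section~\ref{sec:scrs} proves local and global optimality guarantees for \eqref{eq:robust}. Section~\ref{sec:conclusion} lists the limitations.

\section{Preliminaries}\label{sec:prelim}
Absolute values, inequalities and squares of vectors are taken entrywise, as are absolute values and inequalities of matrices. The $i$th row of a matrix $A$ is $A_i$, and $\|A\|_\infty$ is its largest absolute row sum. Gradients are row vectors.

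\subsection{Decomposed Representation}
Put $y=(u,w)$. We write the constraints as
\begin{equation}
f(x,y)=M\psi(z)+f^a(x,y),\qquad h(x,y)=L\psi(z)+h^a(x,y),\qquad z=Cx+By,
\end{equation}
where $\psi:\R^q\to\R^p$ lists the basis functions and $f^a,h^a$ are affine. The representation in \cite{LTS} is the case where $z$ lists $u$, $w$ and linear forms in $x$. We make no sparsity assumption.

\begin{condition}\label{cond:smooth}
The map $\psi$ is twice continuously differentiable, and symmetric matrices $H_k$ are given with $|\nabla^2\psi_k(z)|\le H_k$ for all $z$ and $k$.
\end{condition}

\begin{condition}\label{cond:ball}
The set $\cW$ is a nonempty compact convex subset of $\{w\mid\|w\|_\alpha\le1\}$, where $2\le\alpha<\infty$ is fixed. The conjugate exponent is $\alpha^*=\alpha/(\alpha-1)$.
\end{condition}

Condition~\ref{cond:smooth} covers the bilinear, quadratic, trigonometric and logistic functions treated in \cite{LTS}. Polynomials of higher degree become quadratic after implicit variables are added. An ellipsoid satisfies Condition~\ref{cond:ball} with $\alpha=2$ after an affine change of $w$. Both conditions are assumed from now on.

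Let $Q\in\R^{p\times q}$ have rows $Q_k=\one^TH_k$. Let $\Lambda(z)$ be the Jacobian of $\psi$, and put $e(z,z')=\psi(z')-\psi(z)-\Lambda(z)(z'-z)$. Taylor's formula and $2|v_iv_l|\le v_i^2+v_l^2$ give
\begin{equation}
|\Lambda(z')-\Lambda(z)|\le\|z'-z\|_\infty\,Q,\qquad |e(z,z')|\le\tfrac12Q(z'-z)^2 .
\label{eq:env}
\end{equation}
The second bound is a quadratic concave envelope in the terminology of \cite{LTS}.

\subsection{Sensitivities and Regular Branches}
A \emph{solution} is a pair $(x,y)$ with $f(x,y)=0$. It is \emph{regular} if $J=\nabla_xf(x,y)$ is invertible. At a regular solution define
\[
\begin{aligned}
\Gamma&=-CJ^{-1}M, & Z&=[Z^u\ Z^w]=B-CJ^{-1}\nabla_yf,\\
N&=L-\nabla_xh\,J^{-1}M,\qquad & G&=[G^u\ G^w]=\nabla_yh-\nabla_xh\,J^{-1}\nabla_yf .
\end{aligned}
\]
By the implicit function theorem, $Z$ and $G$ are the derivatives of $z$ and $h$ with respect to $y$ along the solutions. We also set
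\[
\kappa=\bigl\||\Gamma|Q\bigr\|_\infty,\qquad \nu=\bigl\||N|Q\bigr\|_\infty,\qquad \sigma=\max_i\|Z^w_i\|_{\alpha^*}.
\]
A prime, hat or subscript on these symbols indicates the solution at which they are evaluated. The next condition is used for necessity and for the size bounds, and never for sufficiency. It allows $\cD$ to be a single point.

\begin{condition}\label{cond:branch}
There is a continuous map $y\mapsto x(y)$ on $\cD\times\cW$ such that every $(x(y),y)$ is a regular solution. We call this map the \emph{branch}.
\end{condition}

Under Condition~\ref{cond:branch}, the worst-case constraint values are
\[
\Phi_j(u)=\max_{w\in\cW}\phi_j(u,w),\qquad \phi_j(u,w)=h_j(x(u,w),u,w),\qquad \Phi=\max_j\Phi_j .
\]
Let $\bar\kappa,\bar\nu,\bar\sigma$ be upper bounds for $\kappa,\nu,\sigma$ on the branch. They exist by compactness. The two parameters of this paper are
\[
\chi=\bar\kappa\bar\sigma,\qquad \eta=\bar\nu\bar\sigma^2 .
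\]

\begin{example}(Quadratic Network)
Let $f=x-\frac12Fx^2-Ew-u$ with $\|F\|_\infty\le1$ and $\|E_i\|_2\le\gamma<\frac12$ for all $i$. Let $h$ impose bounds on the entries of $x$, and take $\cD=\{0\}$ and $\alpha=2$. Then $z=x$ and $Q=I$. The map $x\mapsto\frac12Fx^2+Ew$ is a contraction of the box $\|x\|_\infty\le1-\sqrt{1-2\gamma}$, on which $\|J^{-1}\|_\infty\le(1-2\gamma)^{-1/2}$. Hence $\chi\le\gamma/(1-2\gamma)$ and $\eta\le\gamma^2(1-2\gamma)^{-3/2}$, regardless of $n$, $r$ and the density of $F$.
\end{example}

The sensitivities at two solutions are related as follows.

\begin{lemma}\label{lem:change}
Let $(x,y)$ be a regular solution, let $(x',y')$ be a solution, and put $\Delta=\Lambda(z')-\Lambda(z)$. Then $(x',y')$ is regular if and only if $I-\Gamma\Delta$ is invertible, and in that case
\[
\Gamma'=\Gamma+\Gamma'\Delta\Gamma,\qquad Z'=Z+\Gamma'\Delta Z,\qquad N'=N+N'\Delta\Gamma .
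\]
\end{lemma}
\begin{proof}
We have $J'=J+M\Delta C$, so $\det J'=\det J\,\det(I-\Gamma\Delta)$. Also $\nabla_yf'=\nabla_yf+M\Delta B$ and $\nabla_xh'=\nabla_xh+L\Delta C$. Multiplication by $J'$ verifies
\[
J'^{-1}M=J^{-1}M+J'^{-1}M\Delta\Gamma,\qquad J'^{-1}\nabla_yf'=J^{-1}\nabla_yf+J'^{-1}M\Delta Z .
\]
Multiplying both by $-C$ gives the formulas for $\Gamma'$ and $Z'$. Multiplying the first by $-\nabla_xh'$ and adding $L$ gives $N'=N+L\Delta\Gamma-\nabla_xh'J'^{-1}M\Delta\Gamma=N+N'\Delta\Gamma$.
\end{proof}

\subsection{Two Classical Inequalities}
Besides Brouwer's theorem, the construction uses two facts. Clarkson's inequality \cite{Clarkson} states that for $\alpha\ge2$,
\begin{equation}
\Bigl\|\frac{v+v'}2\Bigr\|_\alpha^\alpha+\Bigl\|\frac{v-v'}2\Bigr\|_\alpha^\alpha\le\frac{\|v\|_\alpha^\alpha+\|v'\|_\alpha^\alpha}2 .
\label{eq:clarkson}
\end{equation}
The second fact is interpolation of Schatten norms \cite[Chapter 2]{Simon}. Let $X(\zeta)$ be a matrix function that is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose its spectral norm is at most $1$ for $\operatorname{Re}\zeta=0$ and its Frobenius norm is at most $1$ for $\operatorname{Re}\zeta=1$. Then the $\alpha$th powers of the singular values of $X(2/\alpha)$ sum to at most $1$.

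\section{Restriction around an Anchor}\label{sec:local}
In this section we fix a regular solution $(x,y)$, called the \emph{anchor}. A solution $(x',y')$ is \emph{close} to the anchor if $\kappa\|z'-z\|_\infty\le\frac12$.

\subsection{Fixed Point Representation}
For every $(x',y')$ we have $f(x',y')=J(x'-x)+\nabla_yf\,(y'-y)+Me(z,z')$. Thus $(x',y')$ is a solution exactly when
\begin{equation}
x'=x-J^{-1}\bigl(\nabla_yf\,(y'-y)+Me(z,z')\bigr).
\label{eq:x}
\end{equation}
Substitution shows that every solution satisfies
\begin{subequations}
\begin{align}
z'&=z+Z(y'-y)+\Gamma e(z,z'),\label{eq:fix}\\
h(x',y')&=h(x,y)+G(y'-y)+Ne(z,z').\label{eq:h}
\end{align}
\end{subequations}
Conversely, if $z'$ satisfies \eqref{eq:fix} and $x'$ is defined by \eqref{eq:x}, then $Cx'+By'=z'$ and $(x',y')$ is a solution.

\subsection{Self-mapping Box}
The following is the familiar Kantorovich-type argument that also underlies \cite{DNT,LNDT,LTS}.

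\begin{lemma}\label{lem:box}
Suppose $\kappa\|Z(y'-y)\|_\infty\le\frac38$. Then there is a solution $(x',y')$ close to the anchor. Moreover, every continuous family of solutions over the segment $[y,y']$ that starts at the anchor stays close to it.
\end{lemma}
\begin{proof}
By \eqref{eq:env}, $\|\Gamma e(z,z')\|_\infty\le\frac\kappa2\|z'-z\|_\infty^2$. If $\kappa=0$, then \eqref{eq:fix} is explicit and every solution is close. Otherwise the right side of \eqref{eq:fix} maps the box $\|z'-z\|_\infty\le\frac1{2\kappa}$ into itself, because $\frac3{8\kappa}+\frac1{8\kappa}=\frac1{2\kappa}$. Brouwer's theorem gives a fixed point.

Along a continuous family, $\zeta=\kappa\|z'-z\|_\infty$ starts at $0$ and satisfies $\zeta\le\frac38+\frac12\zeta^2$. This inequality fails on $(\frac12,\frac32)$, so $\zeta\le\frac12$ throughout.
\end{proof}

\subsection{Concave Envelopes for the Implicit Solution}
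We next bound $h$ after $x$ has been eliminated. One quadratic form, computed at the anchor, gives an envelope at \emph{every} close solution. Define
\[
P=\frac{|\Gamma|Q}{2\kappa},\qquad R=(I-P)^{-1},\qquad \mu_j=|N_j|QR^2,\qquad S_j=2(Z^w)^T\diag(\mu_j)Z^w,
\]
with $P=0$ if $\kappa=0$. Since $P\ge0$ and $\|P\|_\infty\le\frac12$, we have $R\ge0$, $\|R\|_\infty\le2$ and $\|\mu_j\|_1\le4\nu$.

\begin{lemma}(Uniform Envelope)\label{lem:env}
Every solution close to the anchor is regular, and there is at most one for each value of $y'$. Any two close solutions $(x',y')$ and $(x'',y'')$ satisfy
\begin{equation}
\bigl|h_j(x'',y'')-h_j(x',y')-G'_j(y''-y')\bigr|\le(w''-w')^TS_j(w''-w')+8\nu\|Z^u(u''-u')\|_\infty^2 .
\label{eq:uniform}
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde z$ satisfy $\kappa\|\tilde z-z\|_\infty\le\frac12$ and put $\Delta=\Lambda(\tilde z)-\Lambda(z)$. By \eqref{eq:env},
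\begin{equation}
|\Gamma||\Delta|\le P,\qquad |\Delta||\Gamma|Q\le QP .
\label{eq:P}
\end{equation}
Hence $I-\Gamma\Delta$ is invertible, and close solutions are regular by Lemma~\ref{lem:change}.

Put $a=|Z(y''-y')|$. Subtract the two instances of \eqref{eq:fix} and integrate the Jacobian $\Gamma\Delta$ of $\Gamma e(z,\cdot)$ along $[z',z'']$. This gives $|z''-z'|\le a+P|z''-z'|$, so $|z''-z'|\le Ra$. If $y''=y'$, then $z''=z'$, and $x''=x'$ by \eqref{eq:x}. In general, the Cauchy--Schwarz inequality gives $(z''-z')^2\le2Ra^2$.

Lemma~\ref{lem:change} and \eqref{eq:P} give $|N'|Q\le|N|Q+|N'|QP$, so $|N'|Q\le|N|QR$. By \eqref{eq:h} with $(x',y')$ as the anchor, the left side of \eqref{eq:uniform} equals
\[
|N'_je(z',z'')|\le\tfrac12|N'_j|Q(z''-z')^2\le|N_j|QR^2a^2=\mu_ja^2 .
\]
Finally, $a^2\le2(Z^w(w''-w'))^2+2(Z^u(u''-u'))^2$ and $\|\mu_j\|_1\le4\nu$.
\end{proof}

\section{Convex Restriction under Uncertainty}\label{sec:robust}
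In this section we cover $\cW$ twice. A coarse cover by \emph{cells} certifies that the equations are solvable. A finer cover by \emph{pieces}, chosen separately for each inequality, controls the conservatism. Neither cells nor pieces need to have small diameter, which is why few are needed.

\subsection{Branching on the Uncertainty Set}
Suppose a matrix $A(w)$ with $q$ rows can be computed at each $w\in\cW$. Starting with $\cV=\cW$, we process a nonempty compact convex set $\cV$ as follows.
\begin{enumerate}[(i)]
\item Find the point $w_t$ of least $\ell_\alpha$ norm in $\cV$, and compute $A=A(w_t)$.
\item Record the cell $\cC_t=\{w\in\cV\mid\|A(w-w_t)\|_\infty\le1\}$.
\item Process each of the $2q$ sets $\{w\in\cV\mid\pm A_i(w-w_t)\ge1\}$ that is nonempty.
\end{enumerate}
Every point of $\cV$ lies in the cell or in one of the sets in (iii). If the procedure stops, the cells therefore cover $\cW$. The depth bound below is a mistake bound of the kind used by Zhang \cite{Zhang} for covering numbers of linear classes. Here the matrix changes from node to node, which lets the procedure follow a nonlinear branch.

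\begin{lemma}\label{lem:tree}
If all rows of all matrices $A(w)$ have $\ell_{\alpha^*}$ norm at most $a$, the procedure stops with at most $(2q)^{(2a)^\alpha}$ cells.
\end{lemma}
\begin{proof}
If $a=0$ there is one cell. Otherwise, let $w'$ be the point chosen in a child of $\cV$. H\"older's inequality gives $\|w'-w_t\|_\alpha\ge1/a$. The midpoint of $w'$ and $w_t$ lies in $\cV$, so its norm is at least $\|w_t\|_\alpha$. By \eqref{eq:clarkson},
\[
\|w'\|_\alpha^\alpha\ge\|w_t\|_\alpha^\alpha+2(2a)^{-\alpha}.
\]
All norms are at most $1$, so the depth $d$ of the tree is at most $(2a)^\alpha/2$. The number of nodes is at most $(1+2q)^d\le(2q)^{2d}$.
\end{proof}

\subsection{Refinement of the Cells}
To refine a cell we place a grid on a few eigendirections, as Vavasis \cite{Vavasis} does for indefinite quadratic programs. Small nets have also been used to approximate operator norms \cite{BH}. For $\alpha>2$, the eigenvalues are controlled by a change of density and an interpolation argument of the type found in \cite{Russo}.

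\begin{lemma}\label{lem:grid}
Let $S=\sum_i\mu_ia_i^Ta_i$, where $\mu_i\ge0$, $\sum_i\mu_i\le\beta$ and the row vectors $a_i$ satisfy $\|a_i\|_{\alpha^*}\le1$. Let $\eps>0$ and $K=(16\beta/\eps)^{\alpha/2}$. There is an explicit list of at most $8^K$ polyhedra covering the unit $\ell_\alpha$ ball, such that $(w-w')^TS(w-w')\le\eps/2$ for any two points of the ball in the same polyhedron.
\end{lemma}
\begin{proof}
The case $S=0$ is trivial, and otherwise we may scale $S$ and $\eps$ so that $\beta=1$. Put $\pi_l=\sum_i\mu_i|a_{il}|^{\alpha^*}$, so that $\sum_l\pi_l\le1$. Coordinates with $\pi_l=0$ do not affect $S$ and are discarded. With $D=\diag(\pi_l^{1/2-1/\alpha})$, H\"older's inequality gives $\|Dw\|_2\le\|w\|_\alpha$. Define
\[
X(\zeta)_{il}=\mu_i^{1/2}\sgn(a_{il})\,|a_{il}|^{\alpha^*(1-\zeta/2)}\,\pi_l^{(\zeta-1)/2},
\]
with value $0$ when $a_{il}=0$. For $X=X(2/\alpha)$ we have $w^TSw=\|XDw\|_2^2$. If $\operatorname{Re}\zeta=1$, the squared Frobenius norm of $X(\zeta)$ is $\sum_l\pi_l\le1$. If $\operatorname{Re}\zeta=0$, the Cauchy--Schwarz inequality gives
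\[
\|X(\zeta)v\|_2^2\le\sum_i\mu_i\Bigl(\sum_l|a_{il}|^{\alpha^*}\frac{|v_l|}{\sqrt{\pi_l}}\Bigr)^2\le\sum_{i,l}\mu_i|a_{il}|^{\alpha^*}\frac{|v_l|^2}{\pi_l}=\|v\|_2^2 .
\]
By interpolation, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $X^TX$ satisfy $\sum_l\lambda_l^{\alpha/2}\le1$.

Let $k$ be the number of eigenvalues above $\eps/16$. Then $k\le K$ and $\sum_{l\le k}\lambda_l\le(\eps/16)^{1-\alpha/2}=\eps K/16$. Let $v_l$ be the coordinates of $Dw$ in an orthonormal eigenbasis, and put $\ell=2/\sqrt K$. We list the polyhedra
\[
\{w\mid n_l\ell\le\pm v_l\le(n_l+1)\ell,\ \ l=1,\dots,k\}
\]
for all choices of signs and all integers $n_l\ge0$ with $\sum_ln_l\le K/4$. They cover the ball, because $n_l=\lfloor|v_l|/\ell\rfloor$ satisfies $\sum n_l\le\sum n_l^2\le\ell^{-2}$. Their number is at most $2^k\binom{k+\lfloor K/4\rfloor}{k}\le8^K$. For two points of the ball in one polyhedron, the first $k$ terms of $\sum_l\lambda_l(v_l-v'_l)^2$ sum to at most $\ell^2\eps K/16=\eps/4$. The remaining terms sum to at most $4\cdot\eps/16$.
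\end{proof}

\subsection{Convex Restriction and its Completeness}
Fix $u^{(0)}\in\cD$ and $\eps>0$. The restriction is built in three steps.

First, run the branching procedure with $A(w)=4\kappa Z^w$, evaluated at a regular solution with $y=(u^{(0)},w)$. If no such solution is found, nothing is certified. Each cell $\cC_t$ comes with an anchor $(x_t,u^{(0)},w_t)$. Define
\[
b_t(u)=\|Z_t^u(u-u^{(0)})\|_\infty,\qquad \cT=\{u\mid\kappa_tb_t(u)\le\tfrac18\ \text{for all }t\}.
\]
The set $\cT$ is a polyhedron with $u^{(0)}$ in its interior, and
\begin{equation}
\kappa_t\|Z^u_t(u-u^{(0)})+Z^w_t(w-w_t)\|_\infty\le\tfrac18+\tfrac14=\tfrac38\qquad(u\in\cT,\ w\in\cC_t).
\label{eq:38}
\end{equation}

Second, for each cell $t$ and inequality $j$, apply Lemma~\ref{lem:grid} to the matrix $S_j$ of anchor $t$, with $\beta=8\nu_t\sigma_t^2$. The nonempty intersections of $\cC_t$ with the resulting polyhedra are the pieces of $(t,j)$.

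Third, choose a point $\hat w$ in each piece $\cC$ of $(t,j)$. By \eqref{eq:38} and Lemmas~\ref{lem:box} and~\ref{lem:env}, exactly one solution $(\hat x,u^{(0)},\hat w)$ is close to anchor $t$, and it is regular. Define
\begin{equation}
\Psi_\cC(u)=h_j(\hat x,u^{(0)},\hat w)+\max_{w\in\cC}\hat G^w_j(w-\hat w)+\hat G^u_j(u-u^{(0)})+8\nu_tb_t(u)^2+\frac\eps2 .
\label{eq:Psi}
\end{equation}
The first two terms are constants, so $\Psi_\cC$ is convex. Let $\Psi_j$ be the maximum of $\Psi_\cC$ over the pieces of $(t,j)$ for all $t$. The restriction is the convex set
\[
\cU^\eps(u^{(0)})=\{u\in\cT\mid\Psi_j(u)\le0,\ j=1,\dots,s\}.
\]

\begin{theorem}(Complete Convex Restriction)\label{thm:main}
\begin{enumerate}[(a)]
\item Whenever the construction terminates, $\cU^\eps(u^{(0)})\subseteq\cU_\cW$.
\item Suppose Condition~\ref{cond:branch} holds and the anchors are taken on the branch. Then the construction terminates with at most $(2q)^{(8\chi)^\alpha}$ cells, and with at most $8^{(128\eta/\eps)^{\alpha/2}}$ pieces for each pair $(t,j)$.
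\item Under the assumptions of (b), every $u\in\cD\cap\cT$ satisfies
\begin{equation}
\Phi_j(u)\le\Psi_j(u)\le\Phi_j(u)+\eps+16\max_t\nu_tb_t(u)^2,\qquad j=1,\dots,s.
\label{eq:sandwich}
\end{equation}
In particular, $\Phi(u^{(0)})\le-\eps$ implies $u^{(0)}\in\cU^\eps(u^{(0)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u\in\cT$ and $w\in\cC_t$. By \eqref{eq:38} and Lemmas~\ref{lem:box} and~\ref{lem:env}, exactly one solution $(x,u,w)$ is close to anchor $t$. It does not depend on $j$. If $\cC$ is a piece of $(t,j)$ containing $w$, Lemmas~\ref{lem:env} and~\ref{lem:grid} give
\begin{equation}
\bigl|h_j(x,u,w)-h_j(\hat x,u^{(0)},\hat w)-\hat G_j^w(w-\hat w)-\hat G_j^u(u-u^{(0)})\bigr|\le\frac\eps2+8\nu_tb_t(u)^2 .
\label{eq:twosided}
\end{equation}
Hence $h_j(x,u,w)\le\Psi_j(u)$ for all $j$. The cells cover $\cW$, so (a) follows.

Part (b) is Lemma~\ref{lem:tree} with $a=4\chi$ and Lemma~\ref{lem:grid} with $\beta\le8\eta$.

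For (c), the segment from $(u^{(0)},w_t)$ to $(u,w)$ lies in $\cD\times\cW$. By Lemma~\ref{lem:box}, the branch stays close to anchor $t$ along it, so $x=x(u,w)$. This proves the left inequality. For the right one, take any piece $\cC$ of $(t,j)$ and let $w$ attain the maximum in \eqref{eq:Psi}. The other side of \eqref{eq:twosided} gives $\Psi_\cC(u)\le\phi_j(u,w)+\eps+16\nu_tb_t(u)^2$.
\end{proof}

\begin{remark}(Scalability)
With an auxiliary variable for $b_t$, each cell contributes $2q+1$ linear inequalities and each piece one convex quadratic inequality. Their coefficients come from linear algebra, equation solves, and convex programs over intersections of $\cW$ with polyhedra. We treat these operations as exact. The construction does not use the values of $\chi$ and $\eta$. If $\cW$ is the unit ball and $4\kappa\sigma<1$ at its center, there is a single cell, and the size is $O(q+s)$ for fixed $\eta/\eps$.
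\end{remark}

\begin{remark}(Retrieval of Implicit Variables)
By \eqref{eq:P}, the iteration \eqref{eq:fix} contracts by the factor $\frac12$ on the self-mapping box. By Lemma~\ref{lem:box}, it follows the branch over any step in $w$ of length at most $3/(8\kappa\sigma)$. Each anchor is therefore reached from a known one in $O(1+\chi)$ continuation steps, and only one solution on the branch has to be supplied.
\end{remark}

The parameter $\chi$ is bounded in the regime where the earlier test succeeds. Consider additive uncertainty in the ball of radius $\gamma$, and a regular solution at $(u^{(0)},0)$. With the envelopes \eqref{eq:env} and $z$ scaled so that the self-mapping box has half-widths $1$, the solvability test of \cite[Corollary 2]{LTS} at $u^{(0)}$ takes the form
\begin{equation}
\gamma\|Z_i^w\|_{\alpha^*}+\tfrac12(|\Gamma|Q\one)_i\le1,\qquad i=1,\dots,q.
\label{eq:old}
\end{equation}
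Appendix~\ref{app} shows that if \eqref{eq:old} holds with $\gamma>1$, then a branch exists over the unit ball with $\chi\le2\gamma^2/(\gamma-1)^3$. Theorem~\ref{thm:main} also applies beyond this regime, for instance to the equation in the introduction.

\subsection{Ellipsoidal Uncertainty}
We now let $\cW$ be the Euclidean unit ball, and remove the exponential dependence on $1/\eps$. The idea is to add $\tau(1-\|w\|_2^2)$ to each inequality, for some $\tau>0$. This term is nonnegative on the ball and vanishes on its boundary. Houska and Diehl \cite{HD} use such a term to make the worst-case problem of an explicit inequality concave, and its exactness on small balls is related to Polyak's convexity principle \cite{Polyak}. Here $\tau$ may be much smaller than the curvature, because Lemma~\ref{lem:env} leaves only a few directions that are not concave.

We keep the cells and change the other two steps. For each $(t,j)$, let $S$ be the matrix $S_j$ of anchor $t$, and take its orthonormal eigenvectors with eigenvalues above $\tau$. Cover the range $[-1,1]$ of each of these coordinates by consecutive intervals of length $\ell=\sqrt{\eps/(2\tr S)}$. The pieces are the nonempty intersections of $\cC_t$ with the products of these intervals. If there is no such eigenvector, the only piece is $\cC_t$. In each piece choose $\hat w$, with $\hat x$ as before, so that
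\begin{equation}
\max_{w\in\cC}\,(\hat G_j^w-2\tau\hat w^T)(w-\hat w)\le\eps/2,
\label{eq:gap}
\end{equation}
and replace \eqref{eq:Psi} by
\begin{equation}
\Psi_\cC(u)=h_j(\hat x,u^{(0)},\hat w)+\tau(1-\|\hat w\|_2^2)+\hat G^u_j(u-u^{(0)})+8\nu_tb_t(u)^2+\eps .
\label{eq:Psi2}
\end{equation}

\begin{theorem}(Fully Polynomial and Lossless Restriction)\label{thm:ball}
Whenever the modified construction terminates, its restriction is contained in $\cU_\cW$. Suppose also that Condition~\ref{cond:branch} holds, the anchors are on the branch, and $\|G_j^w\|_2>2\tau$ on the branch for all $j$. Then \eqref{eq:sandwich} holds on $\cD\cap\cT$, and each pair $(t,j)$ has at most
\[
\bigl(1+8\sqrt{\eta/\eps}\,\bigr)^{8\eta/\tau}
\]
pieces. Each $\hat w$ can be found with $O(1+(\eta+\tau)^2/\eps^2)$ equation solves and linear maximizations over $\cC$. If $\tau\ge8\eta$, there is one piece per pair and one may take $\eps=0$, so that $\Psi_j(u^{(0)})=\Phi_j(u^{(0)})$. In that case $\hat w$ is the solution of a convex program.
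\end{theorem}
\begin{proof}
Let $u\in\cT$ and $w\in\cC$, and let $(x,u,w)$ be the solution close to anchor $t$. For $v=w-\hat w$, the choice of the grid gives $v^TSv-\tau\|v\|_2^2\le\eps/2$. Add the identity
\[
\tau(1-\|w\|_2^2)=\tau(1-\|\hat w\|_2^2)-2\tau\hat w^Tv-\tau\|v\|_2^2
\]
to the upper bound for $h_j(x,u,w)$ in Lemma~\ref{lem:env}, and use \eqref{eq:gap}. The result is
\[
h_j(x,u,w)\le h_j(x,u,w)+\tau(1-\|w\|_2^2)\le\Psi_\cC(u).
\]
As in Theorem~\ref{thm:main}, this proves containment in $\cU_\cW$ and the left half of \eqref{eq:sandwich}.

For $u\in\cD$, the function $w\mapsto\phi_j(u,w)+\tau(1-\|w\|_2^2)$ has gradient $G_j^w-2\tau w^T\ne0$ inside the ball. Its maximum is therefore attained on the sphere and equals $\Phi_j(u)$. For $u\in\cD\cap\cT$, Lemma~\ref{lem:env} applied to $(u^{(0)},\hat w)$ and $(u,\hat w)$ gives
\[
\Psi_\cC(u)\le\phi_j(u,\hat w)+\tau(1-\|\hat w\|_2^2)+\eps+16\nu_tb_t(u)^2\le\Phi_j(u)+\eps+16\nu_tb_t(u)^2 .
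\]

Since $\tr S\le8\nu_t\sigma_t^2\le8\eta$, at most $8\eta/\tau$ eigenvalues exceed $\tau$. Each requires $\lceil2/\ell\rceil\le1+8\sqrt{\eta/\eps}$ intervals, which gives the count.

To find $\hat w$, apply the Frank--Wolfe method to $F(w)=\phi_j(u^{(0)},w)-\tau\|w\|_2^2$ on $\cC$. By Lemma~\ref{lem:env}, its linearization at any $w'\in\cC$ has error at most $c\|w-w'\|_2^2\le4c$, where $c=8\eta+\tau$. Start at a maximizer of one linearization, where $F$ is within $8c$ of its maximum. While \eqref{eq:gap} fails, move a fraction $\theta=\min\{1,\eps/(16c)\}$ of the way to the maximizer in \eqref{eq:gap}. This increases $F$ by at least $\theta\eps/2-4c\theta^2\ge\theta\eps/4$, so there are at most $32c/(\theta\eps)$ steps.

If $\tau\ge8\eta$, then $v^TSv\le\tau\|v\|_2^2$ for all $v$, so there is no grid. Also $F$ lies below all of its linearizations and is concave. Its maximizer satisfies \eqref{eq:gap} with $\eps=0$, and the first two paragraphs hold with $\eps=0$.
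\end{proof}

The choice between \eqref{eq:Psi} and \eqref{eq:Psi2}, and the value of $\tau$, can be made separately for each inequality.

\subsection{Conservatism and Complexity Trade-off}
We next show that other methods cannot substantially improve these bounds. Take $\cD=\{u^{(0)}\}$. An instance is \emph{good} if Condition~\ref{cond:branch} holds with $\Phi(u^{(0)})\le-\eps$, and \emph{bad} if $u^{(0)}\notin\cU_\cW$. A \emph{test} is a deterministic algorithm that accepts good instances and never accepts bad ones. Checking whether $u^{(0)}\in\cU^\eps(u^{(0)})$ is a test. The one initial solution it requires is available in closed form in the instances below. A \emph{black-box} test receives all data except $\psi$, including the bounds $H_k$, and evaluates $\psi$ and its first two derivatives at points of its choice.

For explicit instances we use the following gap problem. Given a 3-CNF formula in $r$ variables, decide whether it is satisfiable or every assignment violates at least a fraction $\theta$ of its clauses. By the PCP theorem, this is NP-hard for some constant $\theta>0$ \cite{ALMSS}. The Gap-ETH hypothesis \cite{Dinur,MR} asserts that, for some constant $\theta>0$, it requires time $2^{\Omega(r)}$ even with $O(r)$ clauses. The black-box proofs use the hidden-bump method of Nemirovsky and Yudin \cite{NY}.

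\begin{theorem}(Lower Bounds)\label{thm:lower}
Let $\cW$ be the unit $\ell_\alpha$ ball in $\R^r$, where now $2\le\alpha\le\infty$.
\begin{enumerate}[(a)]
\item Consider good instances with $n=s=1$ and $q\le r+1$, either with $\chi=0$ and $\eta/\eps=O(r^{2/\alpha})$, or with $\eta=0$ and $\chi=O(r^{1/\alpha})$. In each class, a black-box test needs at least $e^{r/8}$ evaluations in the worst case. If $\psi$ is given by an explicit formula, a test needs time $2^{\Omega(r)}$ under Gap-ETH, and superpolynomial time unless $\mathrm P=\mathrm{NP}$.
\item Let $\alpha=2$, $r=k+2$ and $0<\eps<1/(256k)$. There is a good instance satisfying the assumptions of Theorem~\ref{thm:ball} with $\chi=0$, $\eta=O(1)$ and $\tau=1/(3k)$, on which every black-box test needs at least $(256k\eps)^{-k/4}$ evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Theta:\R^r\to\R$ satisfy $\|\nabla\Theta\|_1\le6$ and $|\nabla^2\Theta|\le H$ with $\one^TH\one\le30$. Let $\theta>0$ be a constant, $\eps=\theta/2$ and $\omega=2\lceil r^{1/\alpha}\rceil$. Consider the two systems
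\[
\begin{aligned}
f&=x, & h&=\theta/2-\Theta(\omega w), & z&=\omega w;\\
f&=x^2+\theta/2-\Theta(\omega w),\quad & h&=-\eps, & z&=(x,\omega w).
\end{aligned}
\]
If $\Theta$ vanishes at a point of $\{\pm\pi/2\}^r\subseteq\omega\cW$, both are bad. If $\Theta\ge\theta$ everywhere, both are good. In that case the first has $\kappa=0$, $\nu\le30$ and $\sigma=\omega$. The second has the branch $x=(\Theta-\theta/2)^{1/2}\ge(\theta/2)^{1/2}$, on which $\nu=0$, $\kappa\le16/x$ and $\sigma\le\omega\max\{1,3/x\}$. So the two systems belong to the two stated classes.

For the black-box bound, put $\rho(t)=8\max\{t-\frac12,0\}^3$ and $\theta=1$. Compare $\Theta\equiv1$ with
\[
\Theta_c(z)=1-\rho\Bigl(\frac1r\sum_ic_i\sin z_i\Bigr),\qquad c\in\{\pm1\}^r .
\]
For $t\le1$ we have $0\le\rho'\le6$ and $0\le\rho''\le24$, so all these functions satisfy the assumptions with $H=\frac6rI+\frac{24}{r^2}\one\one^T$. Also $\Theta_c(\pi c/2)=0$. For fixed $z$ and uniformly random $c$, Hoeffding's inequality shows that $\frac1r\sum c_i\sin z_i\ge\frac12$ with probability at most $e^{-r/8}$. Suppose a test accepts $\Theta\equiv1$ after fewer than $e^{r/8}$ evaluations. Then some $\Theta_c$ equals $1$ near every evaluation point, and the test accepts a bad instance.

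For explicit instances, let $\Theta(z)$ be the expected fraction of violated clauses when the variables are set to true independently with probabilities $(1+\sin z_i)/2$. It is an average of products of at most three factors $(1\pm\sin z_i)/2$. Hence $\|\nabla\Theta\|_1\le\frac32$, and one can take $\one^TH\one\le3$. A satisfying assignment gives a zero in $\{\pm\pi/2\}^r$, and in the other case of the gap problem $\Theta\ge\theta$ everywhere. A test, stopped at its time bound, therefore solves the gap problem.

(b) Take $f=x$, $z=w$ and
\[
h=\frac1k\Bigl(w_r+\sum_{i<r}w_i^2-\frac54\Bigr)-\eps+\xi(w).
\]
The first term has maximum $0$ on $\cW$, attained at all unit vectors with $w_r=\frac12$. For $\xi=0$ the instance is good, and $\partial h/\partial w_r=1/k>2\tau$. With $g(t)=\max\{1-t^2,0\}^3$, define
\[
\xi_c(w)=2\eps\,\rho\Bigl(\frac1k\sum_{i\le k}g\Bigl(\frac{w_i-c_i}{\sqrt\eps}\Bigr)\Bigr),\qquad c\in\Bigl[0,\frac1{2\sqrt k}\Bigr]^k .
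\]
Each $c$ extends to a unit vector with $w_r=\frac12$, where $h=\eps$. So each $\xi_c$ gives a bad instance. The Hessians of all $\xi_c$ are bounded entrywise by an absolute constant times $I/k+\one\one^T/k^2$, which gives $\eta=O(1)$.

The function $\xi_c$ vanishes near $w$ unless $|w_i-c_i|<\sqrt\eps$ for at least $k/2$ indices. For uniformly random $c$, this event has probability at most $2^k(4\sqrt{k\eps})^{k/2}=(256k\eps)^{k/4}$. The union bound finishes the proof as in (a).
\end{proof}

By (a), the exponent $(\eta/\eps)^{\alpha/2}$ in Theorem~\ref{thm:main} is optimal up to a constant factor, and the exponent $\chi^\alpha\log 2q$ is optimal up to a factor $O(\log 2q)$. For the box, $\alpha=\infty$, the problem is hard even with bounded parameters. By (b), the degree $O(\eta/\tau)$ in Theorem~\ref{thm:ball} is optimal up to a constant factor.

\section{Sequential Convex Restriction}\label{sec:scrs}
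In this section we apply the restrictions to problem \eqref{eq:robust}. Condition~\ref{cond:branch} is assumed, and all anchors lie on the branch. The proofs use only \eqref{eq:sandwich} and the definition of $\cT$, so $\cU^\eps$ may come from Theorem~\ref{thm:main} or, under its assumptions, from Theorem~\ref{thm:ball}.

Several other methods address this problem. Stuber and Barton \cite{SB} solve semi-infinite programs with an implicit function to global $\eps$-optimality in finitely many iterations, using global optimization in the subproblems. Kuryatnikova, Ghaddar and Molzahn \cite{KGM} use piecewise affine Taylor models of the implicit variable. They prove approximate robust feasibility and the existence of a suitable finite cover, and leave the construction of good covers open. Semidefinite hierarchies \cite{ALSV} and topological degree \cite{DKLR} give certificates of robust feasibility for a fixed decision. In comparison, the methods below optimize only over convex restrictions, return exactly feasible points, and have bounds on the number and size of the subproblems.

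\subsection{Optimality Conditions for the Robust Problem}
Algorithm~\ref{alg} is the iteration of \cite{LTS} with the new restriction and a sufficient decrease rule. Its analysis follows the usual argument for methods of centers \cite{Polak}. We write $\nabla_u\phi_j=G_j^u$.

\begin{algorithm}[!htbp]
\begin{algorithmic}
\STATE \textit{Input}: $\eps>0$ and $u^{(0)}\in\cD$ with $\Phi(u^{(0)})\le0$
\FOR{$k=0,1,\dots$}
\STATE minimize $f_0$ over $\cD\cap\cU^\eps(u^{(k)})$
\IF{this set is empty or the minimum exceeds $f_0(u^{(k)})-\eps$}
\RETURN $\bar u=u^{(k)}$
\ENDIF
\STATE let $u^{(k+1)}$ be a minimizer
\ENDFOR
\end{algorithmic}
\caption{Sequential Convex Restriction with Margin $\eps$}
\label{alg}
\end{algorithm}

\begin{theorem}(Convergence under Uncertainty)\label{thm:kkt}
Suppose $f_0$ has a Lipschitz gradient on $\cD$. All iterates of Algorithm~\ref{alg} lie in $\cU_\cW$, and it solves at most $1+(f_0(u^{(0)})-\min_\cD f_0)/\eps$ subproblems. There are constants $c,\eps_0>0$ such that the following holds for $\eps\le\eps_0$. There exist weights $\lambda_0,\dots,\lambda_{m+2}\ge0$ summing to $1$, indices $j_i$ and scenarios $w_i\in\cW$ with
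\begin{subequations}\label{eq:kkt}
\begin{gather}
-\eps\le\sum_{i\ge1}\lambda_i\phi_{j_i}(\bar u,w_i)\le0,\\
\Bigl(\lambda_0\nabla f_0(\bar u)+\sum_{i\ge1}\lambda_i\nabla_u\phi_{j_i}(\bar u,w_i)\Bigr)(u-\bar u)\ge-c\sqrt\eps\qquad\forall u\in\cD .
\end{gather}
\end{subequations}
Every accumulation point $u^*$ of the outputs as $\eps\to0$ has $\Phi(u^*)\le0$ and satisfies \eqref{eq:kkt} with $\eps=0$. Suppose further that some $u\in\cD$ has $\nabla_u\phi_j(u^*,w)(u-u^*)<0$ whenever $\phi_j(u^*,w)=0$. Then $\lambda_0>0$, so $u^*$ is a KKT point of the robust problem on the branch.
\end{theorem}
\begin{proof}
The iterates satisfy $\Phi\le0$ by \eqref{eq:sandwich}, and every accepted step lowers $f_0$ by at least $\eps$. This proves the first two claims.

Choose $c_0$ with $\|Z^uv\|_\infty\le c_0\|v\|_2$ on the branch, and $\delta>0$ with $\bar\kappa c_0\delta\le\frac18$. Then $\cD_\delta=\{u\in\cD\mid\|u-\bar u\|_2\le\delta\}$ lies in the set $\cT$ built at $\bar u$. For $u\in\cD_\delta$ and $w\in\cW$, Lemmas~\ref{lem:box} and~\ref{lem:env} with the anchor at $(\bar u,w)$ give
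\[
\phi_j(u,w)\le\phi_j(\bar u,w)+\nabla_u\phi_j(\bar u,w)(u-\bar u)+8\bar\nu c_0^2\|u-\bar u\|_2^2 .
\]
Let $\mathcal G\subset\R^{m+1}$ be the convex hull of $(0,\nabla f_0(\bar u))$ and of all pairs $(\phi_j(\bar u,w),\nabla_u\phi_j(\bar u,w))$. It is compact. Let $c_1$ be the larger of $24\bar\nu c_0^2$ and the Lipschitz constant of $\nabla f_0$.

Since the algorithm stopped, each $u\in\cD_\delta$ has $f_0(u)>f_0(\bar u)-\eps$ or $\Psi_j(u)>0$ for some $j$. With \eqref{eq:sandwich}, both cases give
\[
\max_{(\beta,g)\in\mathcal G}\bigl[\beta+g(u-\bar u)+c_1\|u-\bar u\|_2^2\bigr]\ge-\eps .
\]
The bracket is convex in $u$ and affine in $(\beta,g)$. By the minimax theorem, one pair $(\beta,g)\in\mathcal G$ makes it at least $-\eps$ for all $u\in\cD_\delta$. Taking $u=\bar u$ gives $\beta\ge-\eps$, and $\beta\le0$ because $\Phi(\bar u)\le0$.

Let $d>0$ bound the Euclidean diameter of $\cD$, and put $\eps_0=\min\{1,\delta^2/d^2\}$. For $u\in\cD$, the point $\bar u+\sqrt\eps(u-\bar u)$ lies in $\cD_\delta$. Substituting it gives $g(u-\bar u)\ge-(1+c_1d^2)\sqrt\eps$. Carath\'eodory's theorem writes $(\beta,g)$ in the form required by \eqref{eq:kkt}.

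The weights, indices and scenarios range over compact sets, so we may pass to the limit along a subsequence. In the limit, $\lambda_i>0$ with $i\ge1$ implies $\phi_{j_i}(u^*,w_i)=0$. If $\lambda_0=0$, the point $u$ in the last hypothesis violates the second line of \eqref{eq:kkt}.
\end{proof}

In the setting of Theorem~\ref{thm:ball}, with $\chi$ and $\eta/\tau$ fixed, both the number and the size of the subproblems are polynomial in $1/\eps$.

\subsection{Global Optimality}
In \cite[Corollary 6]{LTS}, the optimality gap is bounded by comparison with the nominal optimum, and that bound need not be small even at a robust optimum. Applying the branching procedure to $u$ gives a direct guarantee. Define
\[
v(\delta)=\inf\{f_0(u)\mid u\in\cD,\ \Phi(u)\le-\delta\}.
\]

\begin{theorem}(Approximation Scheme for the Robust Problem)\label{thm:global}
Suppose $\cD$ lies in the unit $\ell_\alpha$ ball of $\R^m$. Suppose $\bar\kappa,\bar\nu,\bar\sigma$ are known, and $\bar\sigma$ also bounds the $\ell_{\alpha^*}$ norms of the rows of $Z^u$ on the branch. Put $a=(1+2\chi)\max\{8\chi,4\sqrt{\eta/\eps}\}$. One can construct at most $(2q)^{(2a)^\alpha}$ points $u_l\in\cD$ such that
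\[
\{u\in\cD\mid\Phi(u)\le-2\eps\}\ \subseteq\ \bigcup_l\bigl(\cD\cap\cU^\eps(u_l)\bigr)\ \subseteq\ \{u\in\cD\mid\Phi(u)\le0\}.
\]
If $v(2\eps)<\infty$, minimizing $f_0$ over each of these convex sets gives a point $\bar u\in\cD\cap\cU_\cW$ with $v(0)\le f_0(\bar u)\le v(2\eps)$.
\end{theorem}
\begin{proof}
Fix $w^\circ\in\cW$ and run the branching procedure on $\cD$ with
\[
A(u)=(1+2\chi)\max\{8\bar\kappa,4\sqrt{\bar\nu/\eps}\}\,Z^u(u,w^\circ).
\]
Let $u_l$ be the points it chooses. Lemma~\ref{lem:tree} bounds their number.

Integrating $Z^w$ along the segment $[w^\circ,w]$ gives $\|z(u_l,w)-z(u_l,w^\circ)\|_\infty\le2\bar\sigma$ for all $w\in\cW$. By Lemma~\ref{lem:change} and \eqref{eq:env}, $Z^u(u_l,w)=(I+\Gamma'\Delta)Z^u(u_l,w^\circ)$ with $\|\Gamma'\Delta\|_\infty\le2\chi$. Hence, if $u$ lies in the cell of $u_l$, every anchor $t$ of $\cU^\eps(u_l)$ satisfies
\[
\max\{8\bar\kappa,4\sqrt{\bar\nu/\eps}\}\,b_t(u)\le\|A(u_l)(u-u_l)\|_\infty\le1 .
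\]
So $u\in\cT$ and $16\nu_tb_t(u)^2\le\eps$, and \eqref{eq:sandwich} gives $\Psi_j(u)\le\Phi_j(u)+2\eps$. The cells cover $\cD$, which proves the first inclusion. The second is the left half of \eqref{eq:sandwich}, and the bounds on $f_0(\bar u)$ follow from the two.
\end{proof}

For fixed $\chi$ and $\eta/\eps$, this uses polynomially many convex programs of polynomial size, and it needs no feasible starting point. If some minimizer for $v(0)$ is a limit of points of $\cD$ with $\Phi<0$, as in the Slater assumption of \cite{SB}, then $v(2\eps)\to v(0)$ as $\eps\to0$.

\section{Concluding remarks}\label{sec:conclusion}
We have shown that convex restriction can be made complete for regular branches at a size that is polynomial in the dimensions, and that this yields local and global optimality guarantees for the robust problem. The results have four limitations. First, they require bounded second derivatives and a convex uncertainty set, while the sufficient condition in \cite{LTS} allows continuous basis functions and more general bounded sets. Second, completeness and optimality refer to one regular branch, and $\chi$ can be large near a singular Jacobian. Third, a single restriction is accurate near its base point and need not contain the restriction of \cite{LTS} far from it. Fourth, the constants in the exponents are large, and we have made no numerical or finite-precision study. It remains open whether the factor $\log 2q$ can be removed from the exponent in the number of cells.

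\appendix
\section{Condition Number under a Single Self-mapping Box}\label{app}
\begin{lemma}
Let $\cW$ be the unit $\ell_\alpha$ ball, and suppose \eqref{eq:old} holds with $\gamma>1$ at a regular solution $(x,u^{(0)},0)$. Then Condition~\ref{cond:branch} holds for $\cD=\{u^{(0)}\}$, and one can take
\[
\bar\sigma=\frac1{\gamma-1},\qquad\bar\kappa=\frac{2\gamma^2}{(\gamma-1)^2},\qquad\bar\nu=(1+\bar\kappa)\nu .
\]
\end{lemma}
\begin{proof}
Let $a_i=\|Z_i^w\|_{\alpha^*}$. Define the symmetric bilinear map $\mathcal B(b,c)=|\Gamma|\,(b^TH_kc)_{k=1}^p$, which has nonnegative coefficients, and put $g=\mathcal B(\one,\one)=|\Gamma|Q\one$. The hypothesis is $\gamma a+\frac12g\le\one$.

The iteration $b\leftarrow a+\frac12\mathcal B(b,b)$ increases from $0$ and stays below $\one/\gamma$, so it converges to a fixed point $b$. Put $d=\one-b\ge(1-1/\gamma)\one$, and let $E$ be the matrix of $\mathcal B(b,\cdot)$. Expanding $g=\mathcal B(b+d,b+d)$ in the hypothesis gives
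\[
d-Ed\ge(\gamma-1)a+\tfrac12\mathcal B(d,d)\ge a/\bar\sigma+g/\bar\kappa .
\]
Since $Ed\le g$, we get $Ed\le d/(1+1/\bar\kappa)$. So $E$ is a contraction in the maximum norm weighted by $d$, and $(I-E)^{-1}\ge0$. It follows that
\[
(I-E)^{-1}a\le\bar\sigma\one,\qquad(I-E)^{-1}g\le\bar\kappa\one .
\]

For each $w\in\cW$, the right side of \eqref{eq:fix} maps the box $|z'-z|\le b$ into itself, since $|Z^ww|+|\Gamma e(z,z')|\le a+\frac12\mathcal B(b,b)=b$. Its Jacobian satisfies $|\Gamma\Delta|\le E$ there. It is therefore a uniform contraction, and its fixed point is continuous in $w$. The corresponding solutions are regular by Lemma~\ref{lem:change}.

Exchanging the two solutions in Lemma~\ref{lem:change} gives $Z'=Z+\Gamma\Delta Z'$, $\Gamma'=\Gamma+\Gamma\Delta\Gamma'$ and $N'=N+N\Delta\Gamma'$. The first two give $a'\le a+Ea'$ and $g'\le g+Eg'$, so $\sigma'\le\bar\sigma$ and $\kappa'\le\bar\kappa$. The third, with $|\Delta|\le Q$, gives $\nu'\le(1+\bar\kappa)\nu$.
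\end{proof}

\end{document}
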